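\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb,enumerate}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\def\g{\boldsymbol}
\def\pr{{\rm Pr}}
\def\E{{\rm E}}
\def\G{\mathcal G}
\def\X{\mathcal X}
\def\N{\mathcal N}
\def\aG{\alpha_{\mathcal G}}

\begin{document}
\thispagestyle{empty}
\begin{center}
{\LARGE \textbf{Automatic Regular Variation\\ and the Tail Index of a Graphical Model}\\}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
The decay of the radius and the convergence of the angle of a large random vector are normally separate assumptions, and the tail index and the angular density are separate parameters. We show that this is no longer so in a graphical model.

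If a positive density satisfies a single conditional independence, and the density of the angle given the radius has a positive limit, then the radial density is regularly varying, up to a factor $\exp(-\kappa r^p)$ that occurs only for special norms. Its index is determined by the angular density. For every connected graph we then find the indices for which the angular density can be bounded away from zero. On a decomposable graph, this is possible if and only if the tail index is smaller than the toughness of the graph. In high dimensions, cliques of size $k$ allow tail indices up to $k-1$ on decomposable graphs and up to $(k-1)^2$ in general.
\end{quote}

\paragraph{Introduction} Let $\g X$ be a random vector in $\mathbb R^d$ with density $f,$ radius $R=\|\g X\|$ and angle $\g\Theta=\g X/R.$ Hitz and Evans \cite{HE} describe its tail through regular variation of $(R,\g\Theta)$ in the first component. For densities, this consists of two requirements:
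\begin{align}\label{eq:two}
f_{\g\Theta\mid R}(\g\theta\mid t)\underset{t\to\infty}{\longrightarrow} h(\g\theta),\qquad f_R\ \text{ is regularly varying of index } -\alpha-1.
\end{align}
They also allow a general \emph{decay} $T,$ which means that the second requirement is placed on $T(R).$ Since any radial law can be combined with any angular law, neither requirement says anything about the other. To handle large $d,$ they go on to assume that the limiting density is positive and factorizes over a graph. We ask whether the radius is still free once this is done: \emph{which decays, and which tail indices, are compatible with a graph and a positive angular density?}

Later work takes the decay as given. Engelke and Hitz \cite{EH} start from a homogeneous density, and the only restriction they meet on a decomposable graph is that it be connected. The limit theorems for Markov trees and block graphs in \cite{Segers,AS} assume regularly varying marginals, and the geometric extremal graphical models of \cite{PW} assume exponential or Laplace marginals. Closer to our question are the characterizations by independence of size and shape, which go back to Maxwell for the Gaussian and to Lukacs \cite{Lukacs} for the gamma distribution. James \cite{James} treats general continuous size variables. These results concern independent components and an angle that is exactly independent of the radius.

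In Sections~\ref{sec:fun} and~\ref{sec:dist} we show that, for any norm, one conditional independence and an angle that merely converges already determine the decay. If the first half of (\ref{eq:two}) holds with $h>0$ almost everywhere, then
$$f_R(r)=r^{\gamma-1}\ell(r)\exp(-\kappa r^p)$$
with $\ell$ slowly varying, and $\kappa=0$ unless $\|\cdot\|^p$ is a sum of functions of the cliques. The only decays are thus $T(r)=r$ and $T(r)=\exp(r^p).$ For the supremum norm, which is the one used for threshold exceedances, the second half of (\ref{eq:two}) follows from the first with some $\alpha\geq0.$ In all cases $\gamma$ can be read off from $h.$

Section~\ref{sec:pos} considers positivity in the stronger sense $\inf h>0,$ which holds for the Student limit in \cite{HE} and whenever $h$ is positive and lower semicontinuous on the closed unit sphere. We prove that it can be achieved exactly when $\alpha$ is below a critical index $\aG,$ the value of a linear program attached to the graph $\G.$ In Section~\ref{sec:tough} we show that, for decomposable graphs, $\aG$ equals
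\begin{align}\label{eq:tau}
\tau(\G)=\min\left\{\frac{|S|}{c(S)-1}:\ c(S)\geq 2\right\},
\end{align}
where $c(S)$ is the number of connected components left after deleting the set of nodes $S.$ This is Enomoto's version \cite{Enomoto} of Chv\'atal's toughness \cite{Chvatal}. For instance, on a tree with at least three nodes, $\inf h>0$ forces an infinite mean. Section~\ref{sec:cliques} finds the largest index that cliques of a given size can support in high dimensions, and shows that non-decomposable graphs do quadratically better than decomposable ones.

\section{Automatic Regular Variation for Functions}\label{sec:fun}
Throughout, $V=\{1,\ldots,d\}$ with $d\geq2,$ the space $\X$ is $\mathbb R^d$ or $(0,\infty)^d,$ and $\|\cdot\|$ is an arbitrary norm on $\mathbb R^d.$ Fix $i\neq j$ in $V.$ For $\g x,\g y\in\X,$ let $\g x^i,$ $\g x^j$ and $\g x^{ij}$ be obtained from $\g x$ by replacing the indicated coordinates with those of $\g y.$ Together with $\g x$ they are the corners of a rectangle, and we set
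$$\Delta_{ij}F(\g x,\g y)=F(\g x)-F(\g x^i)-F(\g x^j)+F(\g x^{ij}).$$
When $F=\log f,$ this is a conditional log odds ratio. We call $p>0$ a \emph{separating exponent} if $\Delta_{ij}\|\cdot\|^p\equiv0.$

For a rectangle with non-zero corners, let $\g w=\g w(\g x,\g y)$ be given by
$$w_1=\log\frac{\|\g x^i\|}{\|\g x\|},\qquad w_2=\log\frac{\|\g x^j\|}{\|\g x\|},\qquad w_3=\log\frac{\|\g x^{ij}\|}{\|\g x\|},$$
and for $\phi:\mathbb R\to\mathbb R$ put
$$D_{\g w}\phi(u)=\phi(u)-\phi(u+w_1)-\phi(u+w_2)+\phi(u+w_3).$$
If $F=\phi(\log\|\cdot\|),$ then $\Delta_{ij}F(t\g x,t\g y)=D_{\g w}\phi(\log\|t\g x\|).$ Let $\N$ be the space of continuous $\psi$ such that $D_{\g w}\psi\equiv0$ for almost every (a.e.) pair $(\g x,\g y).$ By continuity, the identity then holds for every rectangle in the closure of $\X$ with non-zero corners.

We shall show that a function $\phi$ for which $D_{\g w}\phi$ converges stays close to $\N.$ The argument is the one commonly used for a priori estimates modulo a finite-dimensional kernel (Peetre's lemma), and the compactness it requires comes from averaging over rectangles.

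\begin{lemma}[A Family of Rectangles]\label{le:rect}
There are a bounded open box $O\subset\X^2$ and $L\geq2$ such that $0<w_1<w_k\leq L$ on $O$ for $k=2,3,$ and such that each of $w_1,w_2,w_3$ has a density when $(\g x,\g y)$ is uniform on $O.$
\end{lemma}

\begin{proof}
Let $\g e_k$ be the $k$th basis vector. If $z_k>0$ and $\|\g z-z_k\g e_k\|\leq z_k\|\g e_k\|/3,$ then by convexity the one-sided derivatives of the norm at $\g z$ with respect to $z_k$ are at least
$$(\|\g z\|-\|\g z-z_k\g e_k\|)/z_k\geq\|\g e_k\|/3.$$
Define $O$ by $y_i\in(M,2M),$ $y_j\in(M^2,2M^2),$ and all other coordinates of $\g x$ and $\g y$ in $(1,2).$ For $M$ large, the inequalities between the $w_k$ hold with some $L.$ Moreover, the bound above applies to $\g x^i$ with $k=i,$ and to $\g x^j$ and $\g x^{ij}$ with $k=j.$ When the other coordinates are fixed, $w_1$ is therefore a bi-Lipschitz function of $y_i,$ and $w_2,w_3$ are bi-Lipschitz functions of $y_j.$ Hence they have densities.
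\end{proof}

\begin{lemma}[Compactness]\label{le:comp}
Let $\phi_m$ be Borel functions on $\mathbb R,$ uniformly bounded on $[0,L].$ Suppose that, for a.e.\ $(\g x,\g y),$ $D_{\g w}\phi_m\to0$ locally uniformly as $m\to\infty.$ Then a subsequence of $\phi_m$ converges locally uniformly to an element of $\N.$
\end{lemma}

\begin{proof}
Fix $(\g x,\g y)\in O$ for which the hypothesis holds, and let $\delta$ be the smallest non-zero distance between two of $0,w_1,w_2,w_3.$ If $w_2=w_3,$ cancel the last two terms of $D_{\g w}\phi_m(u).$ The arguments of the terms that remain are then distinct, and we can solve for the leftmost or for the rightmost term. It follows that if $\limsup_m\sup_I|\phi_m|<\infty$ for a compact interval $I$ of length at least $L,$ the same is true after extending $I$ by $\delta$ at both ends. It is thus true for every compact interval.

Now let $(\g x,\g y)$ be uniform on $O,$ let $g_k$ be the density of $w_k,$ and put $g=g_1+g_2-g_3.$ By bounded convergence, $\E\, D_{\g w}\phi_m(u_m)\to0$ for every bounded sequence $u_m.$ In other words,
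$$\phi_m(u)-\int_0^L g(z)\,\phi_m(u+z)\,dz\to0\quad\text{locally uniformly in }u.$$
Translation is continuous in $L^1,$ so on each compact interval the integrals are bounded and equicontinuous for large $m.$ The Arzel\`a--Ascoli theorem and a diagonal argument give a subsequence of $\phi_m$ converging locally uniformly to a continuous $\psi.$ By the hypothesis, $\psi\in\N.$
\end{proof}

\begin{lemma}[Exact Solutions]\label{le:ker}
There is at most one separating exponent $p,$ and it satisfies $\|\g a+\g b\|^p=2,$ where $\g a=\g e_i/\|\g e_i\|$ and $\g b=\g e_j/\|\g e_j\|.$ If it exists, $\N$ is spanned by $1$ and $e^{pu}.$ Otherwise $\N$ consists of the constants.
\end{lemma}

\begin{proof}
By the recursion at the start of the previous proof, an element of $\N$ that vanishes on $[0,L]$ vanishes everywhere. Hence $\sup_{[0,L]}|\cdot|$ is a norm on $\N.$ Its unit ball is compact by Lemma~\ref{le:comp}, so $\N$ has finite dimension. Since $\N$ is translation invariant, its complexification is spanned by monomials $u^ke^{\zeta u},$ $\zeta\in\mathbb C,$ and with each monomial it contains those with the same $\zeta$ and smaller $k$ \cite{AK}.

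Let $\psi$ be in the complexification and $\Psi(r)=\psi(\log r).$ For $r,\epsilon>0,$ the rectangle with corners $\epsilon\g a,$ $\g a,$ $\epsilon\g a+r\g b$ and $\g a+r\g b$ gives
$\Psi(\epsilon)=\Psi(1)+\Psi(\|\epsilon\g a+r\g b\|)-\Psi(\|\g a+r\g b\|).$
So $\Psi$ has a finite limit at $0,$ and
\begin{align}\label{eq:cauchy}
\Psi(\|\g a+r\g b\|)=\Psi(1)+\Psi(r)-\Psi(0+).
\end{align}
The existence of the limit forces ${\rm Re}\,\zeta>0$ for every non-constant monomial. Then (\ref{eq:cauchy}) for $e^{\zeta u}$ reads $\|\g a+r\g b\|^\zeta=1+r^\zeta.$ As $r\downarrow0,$ this gives $\zeta\log\|\g a+r\g b\|\sim r^\zeta.$ The argument of $r^\zeta$ thus converges modulo $\pi,$ so $\zeta$ is real. Taking $r=1$ gives $\|\g a+\g b\|^\zeta=2,$ which determines $\zeta.$ The monomial $ue^{\zeta u}$ is excluded, because (\ref{eq:cauchy}) at $r=1$ would give $2\log\|\g a+\g b\|=0.$ Finally, for $p>0,$ we have $e^{pu}\in\N$ exactly when $p$ is a separating exponent.
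\end{proof}

For $1\leq p<\infty,$ the norm $\|\cdot\|_p$ has separating exponent $p.$ The supremum norm has none, since $\|\g a+\g b\|_\infty=1.$

\begin{theorem}[Automatic Regular Variation]\label{thm:fun}
Let $\phi$ be a locally bounded Borel function on $\mathbb R.$ The following are equivalent.
\begin{enumerate}[(i)]
\item For a.e.\ $(\g x,\g y),$ $D_{\g w}\phi(u)$ has a finite limit as $u\to\infty.$
\item $\phi(u)=\phi_0(u)-\kappa e^{pu},$ where $r\mapsto\exp\phi_0(\log r)$ is regularly varying, $\kappa\in\mathbb R,$ and either $\kappa=0$ or $p$ is the separating exponent.
\end{enumerate}
\end{theorem}

\begin{proof}
(ii) $\Rightarrow$ (i): if $\beta$ is the index of regular variation, $D_{\g w}\phi=D_{\g w}\phi_0\to\beta(w_3-w_1-w_2).$

(i) $\Rightarrow$ (ii): let $a(u)$ be the distance from $\phi(u+\cdot)$ to $\N$ in the supremum norm on $[0,L].$ Suppose that $a(u_m)\to\infty$ for some $u_m\to\infty,$ and let $\psi_m\in\N$ attain the distance. The functions $\{\phi(u_m+\cdot)-\psi_m\}/a(u_m)$ satisfy the hypotheses of Lemma~\ref{le:comp} and are all at distance $1$ from $\N,$ a contradiction. Thus $\limsup_{u\to\infty}a(u)<\infty.$

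By Lemma~\ref{le:ker}, there are a constant $C$ and numbers $a_m,b_m$ such that, for all large integers $m,$
$$|\phi(u)-a_m+b_me^{pu}|\leq C,\qquad u\in[m,m+2].$$
If there is no separating exponent, we take $b_m=0$ and $p=1.$ Comparing two consecutive approximations at $u=m+1$ and $u=m+2$ gives $b_{m+1}-b_m=O(e^{-pm}).$ Hence $b_m=\kappa+O(e^{-pm})$ for some $\kappa,$ and the oscillation of $\phi_0(u):=\phi(u)+\kappa e^{pu}$ over $[m,m+2]$ is bounded in $m.$ It follows that, for some $C',$
\begin{align}\label{eq:lin}
|\phi_0(u)-\phi_0(u')|\leq C'(1+|u-u'|)\quad\text{for all large }u,u'.
\end{align}

Take any two sequences $u_m,u'_m\to\infty,$ and set
$$\phi_m(z)=\{\phi_0(u_m+z)-\phi_0(u_m)\}-\{\phi_0(u'_m+z)-\phi_0(u'_m)\}.$$
Since $D_{\g w}\phi_0=D_{\g w}\phi$ converges at infinity, Lemma~\ref{le:comp} applies to every subsequence of $\phi_m.$ Any limit belongs to $\N,$ vanishes at $0,$ and grows at most linearly by (\ref{eq:lin}). By Lemma~\ref{le:ker}, it is zero. So $\phi_m\to0,$ and by Cauchy's criterion $\phi_0(u+z)-\phi_0(u)$ has a finite limit as $u\to\infty,$ for each $z.$ This is regular variation of $\exp\phi_0(\log r)$ \cite[Theorem~1.4.1]{BGT}.
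\end{proof}

\section{Automatic Regular Variation for Probability Distributions}\label{sec:dist}
Let $\Omega=\{\g x\in\X:\|\g x\|=1\},$ and let $\sigma$ be the finite measure on $\Omega$ for which $d\g x=r^{d-1}dr\,d\sigma(\g\theta).$ Angular densities are taken with respect to $\sigma.$ Let $\g X$ have a positive continuous density $f$ on $\X,$ so that
$$f_R(r)=r^{d-1}\int_\Omega f(r\g\theta)\,d\sigma(\g\theta),\qquad f_{\g\Theta\mid R}(\g\theta\mid r)=r^{d-1}f(r\g\theta)/f_R(r).$$
We assume that $f_R$ is locally bounded on $(0,\infty),$ which is automatic when $\X=\mathbb R^d.$ As $f_R$ is positive and, by Fatou's lemma, lower semicontinuous, $\log f_R$ is locally bounded too. Our only assumption on the tail is that, for a probability density $h$ on $\Omega,$
\begin{align}\label{eq:angle}
f_{\g\Theta\mid R}(\g\theta\mid t)\underset{t\to\infty}{\longrightarrow} h(\g\theta)>0\quad\text{for a.e. }\g\theta.
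\end{align}
For $\gamma\in\mathbb R,$ we write
$$v_\gamma(\g x)=\|\g x\|^{\gamma-d}\,h(\g x/\|\g x\|).$$
Under (\ref{eq:two}) with $\alpha>0,$ the limiting density of $t^{-1}\g X$ given $R\geq t$ is $\alpha v_{-\alpha}.$

\begin{theorem}[Characterization by One Odds Ratio]\label{thm:dist}
Assume (\ref{eq:angle}) and fix $i\neq j.$ The following are equivalent.
\begin{enumerate}[(i)]
\item For a.e.\ $(\g x,\g y),$ $\Delta_{ij}\log f(t\g x,t\g y)$ has a finite limit as $t\to\infty.$
\item $f_R(r)=r^{\gamma-1}\ell(r)\exp(-\kappa r^p),$ where $\gamma\in\mathbb R,$ $\ell$ is slowly varying, and either $\kappa=0,$ or $\kappa>0$ and $p$ is the separating exponent.
\end{enumerate}
The limit in (i) is then $\Delta_{ij}\log v_\gamma.$
\end{theorem}

\begin{proof}
Put $\phi(u)=\log f_R(e^u)-(d-1)u.$ Then
$$\log f(t\g x)=\phi(\log\|t\g x\|)+\log f_{\g\Theta\mid R}(\g x/\|\g x\|\mid t\|\g x\|).$$
For a.e.\ $(\g x,\g y),$ the last term has a finite limit at all four corners of the rectangle. So (i) is equivalent to condition (i) of Theorem~\ref{thm:fun}, and the equivalence follows with $\gamma=\beta+d.$ Integrability of $f_R$ rules out $\kappa<0.$ The limit of $D_{\g w}\phi$ is $(\gamma-d)\Delta_{ij}\log\|\cdot\|,$ which gives the last statement.
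\end{proof}

Let $\G$ be an undirected graph on $V.$ We call $F$ \emph{$\G$-additive} if $\Delta_{ij}F=0$ a.e.\ for all non-adjacent $i\neq j,$ and we say that a positive function \emph{factorizes} if its logarithm is $\G$-additive. By the Hammersley--Clifford theorem \cite{Lauritzen}, this means that the function is a product of functions of the cliques. For $f,$ it means that $\g X$ is Markov with respect to $\G.$

\begin{corollary}[Decays of a Graphical Model]\label{cor:decay}
Suppose that $\g X$ is Markov with respect to a graph $\G$ that is not complete, and that (\ref{eq:angle}) holds. Then $f_R$ has the form in Theorem~\ref{thm:dist}(ii), and $\gamma$ is the unique real number for which $v_\gamma$ factorizes. There are two cases.
\begin{enumerate}[(a)]
\item $\kappa=0$ and $\alpha:=-\gamma\geq0.$ Then (\ref{eq:two}) holds, and if $\alpha>0,$ $\g X$ is regularly varying with tail index $\alpha$ and angular density $h.$
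\item $\kappa>0$ and $\|\cdot\|^p$ is $\G$-additive. Then $(R,\g\Theta)$ is regularly varying in its first component with decay $T(r)=\exp(r^p)$ and tail index $\kappa.$
\end{enumerate}
For the supremum norm, only (a) occurs.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:dist}(i) holds with limit zero for every non-adjacent pair. The numbers $\gamma,$ $\kappa$ and, if $\kappa>0,$ $p$ are determined by $f_R,$ so they do not depend on the pair. Hence $v_\gamma$ factorizes and $\kappa\|\cdot\|^p$ is $\G$-additive. If $v_{\gamma'}$ also factorized for some $\gamma'\neq\gamma,$ the function $\psi(u)=u$ would lie in $\N,$ contrary to Lemma~\ref{le:ker}. When $\kappa=0,$ integrability gives $\gamma\leq0.$ When $\kappa>0,$ the density of $\exp(R^p)$ is regularly varying of index $-\kappa-1.$ The statements on distributions follow from Karamata's theorem for the radius and Scheff\'e's lemma for the angle, as in \cite{HE}.
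\end{proof}

Explicitly, for non-adjacent $i,j$ and a.e.\ rectangle on which the denominator is non-zero,
$$\gamma=d-\frac{\Delta_{ij}\log h(\cdot/\|\cdot\|)}{\Delta_{ij}\log\|\cdot\|}.$$
Case (a) leads to the factorization of a homogeneous density studied in \cite{EH}. Case (b) leads to additivity of a power of the norm, which for $p=1$ is the condition imposed on the gauge function in \cite{PW}. It contains independent gamma variables with a common scale under $\|\cdot\|_1,$ and centered Gaussian graphical models under their Mahalanobis norm.

\begin{example}[Positivity of $h$ Is Needed]
On $(0,\infty)^3$ with the supremum norm, let $X_2$ be standard exponential. Given $X_2=z,$ let $X_1$ and $X_3$ be independent with density
$$x\mapsto(1-e^{-z})\,2z^{-1}(1-x/z)_++e^{-z}g(x),$$
where $g$ is the half-normal density. Then $f$ is positive, continuous and Markov on a path, and $f_R(t)=e^{-t}\{1+o(1)\}+O\{g(t)\}$ is not regularly varying. Yet $f_{\g\Theta\mid R}(\cdot\mid t)$ converges to the probability density that equals $4(1-\theta_1)(1-\theta_3)$ on the face $\theta_2=1$ and zero on the other two faces.
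\end{example}

\section{Positive Angular Densities}\label{sec:pos}
We turn to the values that $\gamma$ can take. In this section the object of study is the factorization of $v_\gamma.$ The model of \cite{HE} asks that a censored version of the limiting density factorize. Restricting to the region where nothing is censored, and using homogeneity, shows that $v_{-\alpha}$ then factorizes as well. Our necessary conditions therefore apply to that model, while our constructions concern the uncensored density, as in \cite{EH}.

Call a function $\chi$ on the subsets of $V$ \emph{$\G$-additive} if
$$\chi(B)-\chi(B\cup\{i\})-\chi(B\cup\{j\})+\chi(B\cup\{i,j\})=0$$
whenever $i,j\notin B$ are distinct and non-adjacent. By M\"obius inversion, this holds if and only if $\chi(B)=\sum_{K\subseteq B}a_K,$ where $a_K=0$ unless $K$ is complete. For $\G$ not complete, let $\mathcal P$ be the set of $\G$-additive $\chi$ such that
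$$0\leq\chi(B)\leq|B|\quad\text{for all }B\neq V.$$
Additivity expresses $\chi(V)$ through the other values, so $\mathcal P$ is a compact polytope. It contains $0.$ We define the \emph{critical index} of $\G$ by
$$\aG=\max_{\chi\in\mathcal P}\,\{-\chi(V)\}.$$
The map $\chi\mapsto|\cdot|-\chi$ preserves $\mathcal P,$ so the range of $\chi(V)$ over $\mathcal P$ is $[-\aG,d+\aG].$ If $\G$ is connected, then $\aG>0$ by Theorem~\ref{thm:tough} below, whose proof is purely combinatorial.

\begin{theorem}[Admissible Indices]\label{thm:crit}
Let $\G$ be connected and not complete, $\gamma\in\mathbb R,$ $s\in(0,\infty]$ and $\lambda=1+1/s.$ The following are equivalent.
\begin{enumerate}[(i)]
\item There is a probability density $h$ on $\Omega$ such that $1/h\in L^s(\sigma)$ and $v_\gamma$ factorizes.
\item $-\aG<\gamma/\lambda<d+\aG.$
\end{enumerate}
Suppose that these hold, and that either $\kappa=0$ and $\gamma<0,$ or $\kappa,p>0$ and $\|\cdot\|^p$ is $\G$-additive. Then $h$ can be chosen as the limit (\ref{eq:angle}) of a positive continuous Markov density with $f_R(r)\sim{\rm const}\cdot r^{\gamma-1}\exp(-\kappa r^p).$
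\end{theorem}

In particular, an angular density bounded away from zero is compatible with the tail index $\alpha>0$ if and only if $\alpha<\aG.$

\begin{proof}
Write $v=v_\gamma.$ Up to normalization, the conditions on $h$ say that $v\in L^1$ and $1/v\in L^s$ on some annulus $\{\g x\in\X:r_1\leq\|\g x\|\leq r_2\},$ and then on all of them. They do not depend on the norm.

(i) $\Rightarrow$ (ii): let $\g U,\g U'$ be independent and uniform on $[1,2]^d.$ For $m\geq1$ and $B\subseteq V,$ the vector $\g Z^B=(e^{-m}\g U'_B,\g U_{V\setminus B})$ is uniform on a box $O_B$ of volume $e^{-m|B|}.$ Define
$$\chi_m(B)=m|B|-\E\log v(\g Z^B)+\E\log v(\g U).$$
The expectations are finite, and $\chi_m$ is $\G$-additive because $\log v$ is. We have $\chi_m(\emptyset)=0$ and, by homogeneity, $\chi_m(V)=\gamma m.$

If $\emptyset\neq B\neq V,$ the box $O_B$ stays in a fixed annulus and its volume tends to zero as $m\to\infty.$ Jensen's inequality gives
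$$\E\log v(\g Z^B)-m|B|\leq\log\int_{O_B}v\to-\infty,\qquad
-\E\log v(\g Z^B)\leq\frac{m|B|}{s}+\frac1s\log\int_{O_B}v^{-s}.$$
For $s=\infty,$ the second bound is replaced by a constant. Hence there is $C>0$ such that, for every $M>0$ and all sufficiently large $m,$
$$M|B|\leq\chi_m(B)\leq(\lambda m+C)|B|\quad\text{for all }B\neq V.$$
So $(\chi_m-M|\cdot|)/(\lambda m+C-M)$ belongs to $\mathcal P,$ and its value at $V$ lies in $[-\aG,d+\aG].$ Rearranging these two inequalities,
$$(\gamma+\lambda\aG)\,m\geq(d+\aG)M-\aG C,\qquad
\{\lambda(d+\aG)-\gamma\}\,m\geq\aG M-(d+\aG)C.$$
Both right-hand sides are positive for large $M,$ which proves (ii).

(ii) $\Rightarrow$ (i): take a convex combination of $|\cdot|/2$ and a suitable element of $\mathcal P,$ and multiply it by $\lambda.$ This gives a $\G$-additive $\chi$ with $\chi(\emptyset)=0,$ $\chi(V)=\gamma,$ and $0<\chi(B)<\lambda|B|$ for all other $B.$ Write $\chi(B)-|B|=\sum_{K\subseteq B}a_K,$ where $K$ runs over the non-empty complete sets, and put
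\begin{align}\label{eq:model}
v(\g x)=\prod_K\|\g x_K\|_\infty^{a_K}.
\end{align}
In logarithmic coordinates this is a Lov\'asz extension \cite{Lovasz}. It factorizes and is homogeneous of order $\gamma-d.$

Fix the signs of the coordinates and an ordering $0<|x_{\pi(1)}|<\cdots<|x_{\pi(d)}|.$ Let $B_k=\{\pi(1),\ldots,\pi(k)\},$ let $\rho_k=|x_{\pi(k)}/x_{\pi(k+1)}|\in(0,1)$ for $k<d,$ and let $\rho_d=\|\g x\|_\infty.$ Then $\|\g x_K\|_\infty=\prod_{k:K\subseteq B_k}\rho_k,$ so
\begin{align}\label{eq:rho}
v(\g x)=\prod_{k=1}^d\rho_k^{\chi(B_k)-k},\qquad d\g x=\prod_{k=1}^d\rho_k^{k-1}d\rho_k.
\end{align}
On $\{1\leq\rho_d\leq2\},$ $v$ is integrable because $\chi(B_k)>0$ for $k<d,$ and $1/v\in L^s$ because $\chi(B_k)<\lambda k$ for $k<d.$ Thus $h\propto v|_\Omega$ satisfies (i).

For the last statement, take
$$f(\g x)\propto v(\g1+|\g x|)\exp(-\kappa\|\g x\|^p),$$
with $|\g x|$ understood componentwise. This function is positive and continuous on $\mathbb R^d,$ and it factorizes. Choose $\eta\in(0,1]$ with $\chi(B)\geq\eta|B|$ for all $B\neq V.$ By (\ref{eq:rho}),
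$$v(\g x)\leq\|\g x\|_\infty^{\gamma-\eta d}\prod_k|x_k|^{\eta-1}.$$
For $t\geq1,$ the function $t^{d-\gamma}v(\g1+t|\g\theta|)=v(t^{-1}\g1+|\g\theta|)$ is therefore at most a constant times $\prod_k|\theta_k|^{\eta-1},$ which is integrable on $\Omega.$ It converges a.e.\ to $v(\g\theta).$ Dominated convergence gives (\ref{eq:angle}) and the stated asymptotics of $f_R,$ which also show that $f$ can be normalized.
\end{proof}

If $\gamma\neq d$ and $v_\gamma$ factorizes, $h$ cannot be bounded both above and away from zero, because $\Delta_{ij}\log\|\cdot\|$ is unbounded as $\g x\to\g0.$ The heavy-tailed limits with $\inf h>0$ are thus never covered by the criterion of de Haan and Resnick \cite{dHR}, which requires a bounded limit. Note also that the condition on $1/h$ refers to the marginal scale in which $\g X$ is given. A componentwise power transformation changes $\alpha$ and preserves the graph, but it does not preserve lower bounds on $h.$

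\begin{example}[Approximating a Student Limit]
A multivariate Student vector with $\alpha$ degrees of freedom has tail index $\alpha,$ and its angular density $h_0$ is bounded above and away from zero. Consider approximating its limit by a factorizing density with the same tail index and angular density $h.$ If $\alpha\geq\aG,$ then $h_0/h$ is unbounded, so every such model underestimates the probabilities of some cones by arbitrarily large factors. If $\alpha<\aG,$ this can be avoided. Taking $s=1$ shows that $\int h_0^2/h\,d\sigma,$ the second moment of the importance sampling weights, can be made finite if and only if $\alpha<2\aG.$
\end{example}

\section{Tail Index and Toughness}\label{sec:tough}
We now compute $\aG.$ Recall $c(S)$ and $\tau=\tau(\G)$ from (\ref{eq:tau}), with the convention $c(V)=0.$ The additivity of $c$ on decomposable graphs is the identity behind Dohmen's Bonferroni inequalities \cite{Dohmen}, and the last part of the following proof is a fractional analogue of Win's theorem \cite{Win} on spanning trees of tough graphs.

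\begin{theorem}[Critical Index and Toughness]\label{thm:tough}
If $\G$ is disconnected, then $\aG=0.$ If $\G$ is connected and not complete, then
$$\frac1\tau\leq\frac1{\aG}\leq1+\frac1\tau,$$
and $\aG=\tau$ when $\G$ is decomposable.
\end{theorem}

\begin{proof}
Let $A_1,\ldots,A_n$ be the components left after deleting $S,$ with $n\geq2.$ Every $\G$-additive $\chi$ satisfies
$$\chi(S)+(n-1)\chi(V)=\sum_{k=1}^n\chi(V\setminus A_k).$$
Indeed, it suffices to check this for $\chi(B)=1_{K\subseteq B}$ with $K$ complete, and such a $K$ meets at most one $A_k.$ For $\chi\in\mathcal P,$ we get $-(n-1)\chi(V)\leq|S|.$ So $\aG\leq\tau,$ and $S=\emptyset$ settles the disconnected case.

Let $\G$ be connected and decomposable, so that it has no chordless cycle of length four or more. Let $i,j$ be non-adjacent nodes outside a set $A.$ At most one component of the subgraph induced by $A$ is adjacent to both, since shortest paths from $i$ to $j$ through two such components would form a chordless cycle. The number of components adjacent to $i$ is therefore the same in $A$ as in $A\cup\{j\},$ and adding $i$ changes the number of components of these two sets by the same amount. This says that $c$ is $\G$-additive. The function $\chi=\tau\,(c-1)$ then belongs to $\mathcal P$ and has $\chi(V)=-\tau.$ Hence $\aG=\tau.$

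Now let $\G$ be any connected graph that is not complete, and let $\mathcal T$ be a spanning tree with component count $c_{\mathcal T}.$ By the previous paragraph, $c_{\mathcal T}$ is $\mathcal T$-additive and hence $\G$-additive. Counting edges gives
\begin{align}\label{eq:tree}
0\leq c_{\mathcal T}(B)-1\leq\sum_{k\in B}(\deg_{\mathcal T}k-1),\qquad B\neq V.
\end{align}
Averaging over a random spanning tree, we find that for $\rho>0,$
\begin{align}\label{eq:random}
\E\deg_{\mathcal T}k\leq1+\rho\ \text{ for all }k\quad\Longrightarrow\quad\aG\geq1/\rho.
\end{align}
We want $\rho=1+1/\tau.$ By the minimax theorem, it is enough to find, for each probability vector $(q_k)_{k\in V},$ a spanning tree such that
$$\sum_kq_k\deg_{\mathcal T}k=\sum_{\{k,l\}\in\mathcal T}\{\min(q_k,q_l)+\max(q_k,q_l)\}\leq2+1/\tau.$$
Take a minimum spanning tree for the edge weights $\max(q_k,q_l).$ Rooting it and assigning each edge to its endpoint farther from the root shows that the minima sum to at most $1.$ Let $S_t=\{k:q_k>t\}.$ The edges of $\G$ of weight at most $t$ form a graph on $V$ with $|S_t|+c(S_t)$ components. By Kruskal's algorithm, the number of tree edges of weight above $t$ is thus $|S_t|+c(S_t)-1\leq(1+1/\tau)|S_t|.$ Integrating over $t>0$ shows that the maxima sum to at most $1+1/\tau.$
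\end{proof}

\begin{corollary}[Decomposable Graphs]\label{cor:dec}
Let $\G$ be connected, decomposable and not complete, and let $\alpha>0.$ The following are equivalent.
\begin{enumerate}[(i)]
\item Some homogeneous limiting density with tail index $\alpha$ factorizes and has $\inf h>0.$
\item Some positive continuous Markov density satisfies (\ref{eq:two}) for a probability density $h$ with $\inf h>0.$
\item $\alpha\{c(S)-1\}<|S|$ for every non-empty $S\subset V.$
\end{enumerate}
\end{corollary}

\begin{proof}
Condition (iii) says that $\alpha<\tau.$ It is equivalent to (i), and implies (ii), by Theorems~\ref{thm:crit} and~\ref{thm:tough}. Corollary~\ref{cor:decay} gives (ii) $\Rightarrow$ (i).
\end{proof}

Rescaling the coordinates preserves (i), so for $\alpha=1$ the marginals can be standardized to unit Pareto. Condition (iii) then becomes $c(S)\leq|S|,$ which is Chv\'atal's definition of a $1$-tough graph.

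\begin{example}[Trees and Markov Chains]
By (\ref{eq:tree}), a tree with maximum degree $m\geq2$ has $\aG=1/(m-1).$ Any graph with a cut node has $\aG\leq1,$ so a factorizing limit with $\inf h>0$ has infinite mean. The trivariate example of \cite{HE} has $\alpha=1$ and uncensored density proportional to $y^2(x+y)^{-3}(y+z)^{-3},$ which tends to zero with $y.$ No other choice of bivariate marginals would have given $\inf h>0.$

For a Markov chain of order $m\leq d-2,$ nodes are adjacent when their labels differ by at most $m.$ Each additional component requires the deletion of $m$ consecutive nodes, so $\aG=m.$
\end{example}

\section{Graphs with Small Cliques}\label{sec:cliques}
Graphical models reduce dimension only if their cliques are small, so we ask how large $\aG$ can be when they have at most $k$ nodes. The upper bound uses symmetrization and extremal polynomials, as in \cite{LN,NS}. The average of $1_{K\subseteq B}$ over the sets $B$ of size $m$ is $\binom m{|K|}/\binom d{|K|}.$ For $\chi\in\mathcal P,$ the average of $\chi(B)$ therefore has the form $mQ(m/d),$ where $Q$ is a polynomial of degree at most $k-1$ with
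\begin{align}\label{eq:sym}
0\leq Q(m/d)\leq1\quad(1\leq m\leq d-1),\qquad dQ(1)=\chi(V).
\end{align}

\begin{example}[Cycles and Grids]
If $\G$ has no triangle and $d\geq3,$ then $Q$ is affine and (\ref{eq:sym}) gives $\aG\leq d/(d-2).$ Equality holds if $\G$ has a Hamiltonian cycle: delete one of its edges uniformly at random and apply (\ref{eq:random}). Thus the $5$-cycle has $\aG=5/3,$ although $\tau=2.$

A rectangular nearest-neighbor grid with both sides at least $2$ has a Hamiltonian cycle when $d$ is even, so $\aG=d/(d-2).$ When $d$ is odd, a Hamiltonian path gives $\aG\geq1,$ and deleting the smaller color class gives $\tau\leq1.$ Unit Pareto marginals are therefore compatible with $\inf h>0$ exactly when the number of sites is even.
\end{example}

To reverse the symmetrization we need graphs whose cliques are evenly spread. Given a list of $k$-subsets of $V,$ called blocks, let $t_j(B)$ be the probability that a uniform $j$-subset of a uniformly chosen block is contained in $B.$ The graph of the list joins two nodes when they share a block, and each $t_j$ is additive for this graph.

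\begin{lemma}[Evenly Spread Cliques]\label{le:spread}
Let $k\geq3$ and $\epsilon\in(0,1).$ For every sufficiently large multiple $d$ of $k,$ there is a list of blocks whose graph has no complete set of $k+1$ nodes and such that, for all $B\subseteq V$ and $1\leq j\leq k,$
\begin{align}\label{eq:spread}
|t_j(B)-x^j|\leq\epsilon\min(x,1-x),\qquad x=|B|/d.
\end{align}
\end{lemma}

\begin{proof}
Take the $nd/k$ blocks of $n$ independent uniform partitions of $V$ into $k$-sets, where $n$ is a constant chosen below. Then $t_1(B)=x.$ For $A\subseteq V$ with $y=|A|/d\leq1/2,$ let $N(A)=\sum_K(|K\cap A|-1)_+,$ the sum being over the blocks. Generate each partition by placing the nodes one at a time in free positions, starting with those of $A.$ A node of $A$ falls in an occupied block with conditional probability at most $2ky,$ so
\begin{align}\label{eq:binom}
\pr\{N(A)\geq m\}\leq\binom{n|A|}{m}(2ky)^m.
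\end{align}
We show that three properties hold with probability tending to one as $d\to\infty.$

First, there is no complete set $A$ of $k+1$ nodes. For such a set,
$$\binom{k+1}2\leq\sum_K\binom{|K\cap A|}2\leq\frac k2N(A).$$
Equality throughout would mean that the pairs in $A$ are covered exactly once by $k$-subsets of $A.$ This is impossible, since any two such subsets share $k-1\geq2$ nodes. So $N(A)\geq k+2,$ and by (\ref{eq:binom}) the probability that some such $A$ exists is $O(1/d).$

Second, (\ref{eq:spread}) holds when $B$ or its complement is small. Put $\delta=\epsilon/k$ and require $n\geq4/\delta.$ There is $y_0\in(0,\epsilon/k^2],$ not depending on $n,$ such that for $0<y\leq y_0$ the probability that some set of size $yd$ has $N(A)\geq\delta n|A|$ is at most
$$\left\{\frac ey\Big(\frac{2eky}\delta\Big)^4\right\}^{yd}\leq y^{yd}.$$
The sum of these bounds over $1\leq yd\leq y_0d$ tends to zero. Suppose then that $y\leq y_0$ and $N(A)\leq\delta n|A|.$ For $j\geq2,$ we have $t_j(A)\leq kN(A)/(nd)\leq\epsilon y$ and $y^j\leq\epsilon y,$ which gives (\ref{eq:spread}) for $B=A.$ The random $j$-subset contains on average $jy$ nodes of $A,$ so its probability of meeting $A$ lies between $jy-kN(A)/(nd)$ and $jy.$ Thus $1-t_j(V\setminus A)$ lies in $[jy-\epsilon y,jy].$ So does $1-(1-y)^j,$ which gives (\ref{eq:spread}) for $B=V\setminus A.$

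Third, (\ref{eq:spread}) holds when $y_0\leq x\leq1-y_0.$ We have $\E\,t_j(B)=x^j+O(1/d),$ and exchanging two nodes in one partition changes $t_j(B)$ by at most $2k/(nd).$ The Azuma--Hoeffding inequality, applied to the $nd$ placements, gives
$$\pr\{|t_j(B)-\E\,t_j(B)|>\epsilon y_0/2\}\leq2\exp\{-\epsilon^2y_0^2\,nd/(32k^2)\}.$$
For $n$ large this is $o(2^{-d}),$ and a union bound completes the proof.
\end{proof}

\begin{theorem}[Clique Size and Tail Index]\label{thm:cliques}
Fix $k\geq2.$ As $d\to\infty,$ the largest critical index among graphs with $d$ nodes and cliques of size at most $k$ has limit superior $(k-1)^2.$ Among decomposable graphs, it has limit $k-1.$
\end{theorem}

\begin{proof}
A decomposable graph with cliques of size at most $k$ can be colored with $k$ colors. Deleting all but the largest color class gives $\tau\leq(k-1)d/(d-k).$ Markov chains of order $k-1$ attain $k-1.$ This proves the second statement.

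For the upper bound in the first, take a sequence of graphs with $d\to\infty,$ and let $Q_d$ be the polynomial in (\ref{eq:sym}) for an optimal $\chi.$ Interpolation at $k$ well-separated points $m/d$ shows that the coefficients of $Q_d$ are bounded. Along a subsequence, they converge to those of a polynomial $Q$ mapping $[0,1]$ into $[0,1].$ By Markov's inequality for the derivative of a polynomial,
$$\aG=-dQ_d(1)\leq d\{Q_d(1-1/d)-Q_d(1)\}\to-Q'(1)\leq(k-1)^2.$$

For the lower bound, paths settle $k=2.$ Let $k\geq3$ and $0<\alpha<(k-1)^2.$ With $C_{k-1}$ the Chebyshev polynomial of degree $k-1,$ set
$$Q(x)=(1-\eta)\,\frac{1-C_{k-1}(2x-1)}2+\eta\,\frac{1-x}2.$$
Then $Q(1)=0$ and $\eta(1-x)/2\leq Q(x)\leq1-\eta/2$ on $[0,1].$ Fix $\eta\in(0,1)$ so small that $-Q'(1)>\alpha.$ Write $xQ(x)=\sum_{j=1}^kb_jx^j$ and $b=\sum_j|b_j|.$ Choose $x_0<1$ and $\epsilon>0$ such that $b\epsilon\leq\eta/8$ and
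$$G(x):=Q(x)/(1-x)-2b\epsilon\geq\alpha\quad\text{on }[x_0,1).$$
Note that $G\geq\eta/4$ on $[0,1).$ On the graph of Lemma~\ref{le:spread}, define the additive function
$$\chi(B)=d\sum_{j=1}^kb_jt_j(B)-\alpha x,\qquad x=|B|/d.$$
It has $\chi(V)=-\alpha.$ For $B\neq V,$ (\ref{eq:spread}) and $\min(x,1-x)\leq2x(1-x)$ give
$$x\{(d-|B|)\,G(x)-\alpha\}\leq\chi(B)\leq(1-\eta/2+b\epsilon)|B|\leq|B|.$$
The left-hand side is non-negative for $x\geq x_0,$ because $d-|B|\geq1.$ It is non-negative for $x<x_0$ once $d(1-x_0)\eta/4\geq\alpha.$ Hence $\chi\in\mathcal P$ and $\aG\geq\alpha.$
\end{proof}

For example, take the tail index $\alpha=3$ and require $\inf h>0.$ In high dimensions, triangles suffice on suitable non-decomposable graphs, whereas a Markov chain needs cliques of five nodes. In both cases (\ref{eq:model}) provides a density. Two questions remain open. For non-decomposable graphs, Theorem~\ref{thm:tough} locates $1/\aG$ only within an interval of length one, and we have no combinatorial formula for the linear program. We also do not know on how small a part of the sphere $h$ may be positive for Corollary~\ref{cor:decay} to remain true.

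\end{document}
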